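# Lower Bounds for Synthesizing Linear Supermartingale Maps of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Fu and Chatterjee prove almost-sure termination with supermartingale maps, and suggest finding these maps by linear or semidefinite programming. We ask how hard it is to decide whether a *linear* map exists for a single loop with affine assignments and linear tests. First, with integer variables and two fair coins, the problem is at least as hard as Hilbert's tenth problem over ℚ, whose undecidability was announced in 2026. If we add the test $y>x^2$ or one geometric sampling variable, undecidability follows from the classical theorem over ℤ. Second, for finitely supported distributions and explicitly tabulated loop bodies, the problem is ∃ℝ-complete over the reals, with or without bounded differences. Its difference-bounded version is coNP-complete over the integers. Third, with integer variables and two-sided geometric sampling, both versions are $\Sigma^0_2$-complete. Finally, we give a strictly more general certificate which, for finite supports and tabulated bodies, can be synthesized in polynomial time over the reals.

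## 1 Introduction

*Probabilistic Programs.* A probabilistic loop may terminate with probability one and still have infinite expected running time, as the symmetric random walk does. Ranking supermartingales cannot certify such loops. Huang, Fu and Chatterjee [8] therefore introduced *supermartingale maps*. These are positive functions of the state that do not increase in expectation and whose expected absolute change is bounded away from zero. The last requirement is called LBCAD (lower bound on conditional absolute difference).

*Synthesis Problems.* The third contribution of [8] is a sketch of an algorithm: fix a linear or polynomial template, translate the conditions into constraints on its coefficients, and call a linear or semidefinite solver. No completeness theorem is stated there. We ask how far the proposal can be taken for the simplest template, a single linear function.

*Previous Results.* Linear templates are well behaved for ranking arguments.

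- *Ranking functions.* For linear-constraint loops, existence of a linear ranking function is in P over the rationals and coNP-complete over the integers [2].
- *Ranking supermartingales.* Linear ones [5] can be synthesized in polynomial time over the reals, as can their lexicographic extension [1,6]. With angelic non-determinism the problem is NP-hard and in PSPACE [6].
- *Termination itself.* Almost-sure termination is $\Pi^0_2$-complete [9]. As the preceding results show, this does not determine the cost of finding a certificate of a fixed shape.

We know of no earlier lower bound for the synthesis of supermartingale maps.

*Our Contributions.* We consider single affine loops without non-determinism.

- *Lower Bounds from Two Coins.* LBCAD can force one coefficient to be the product of two others, and can force a coefficient to be rational. This reduces Hilbert's tenth problem over ℚ, written H10(ℚ), to synthesis, although checking a given rational candidate is decidable (Theorem 1). Two variants need only the classical theorem over ℤ (Theorem 2). Passing to real valuations, as Farkas-based methods do, leaves an ∃ℝ-complete problem (Theorem 3).
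- *Lower Bounds from Unbounded Sampling.* For the two-sided geometric distribution used in [8], synthesis is $\Sigma^0_2$-complete (Theorem 4). It thus has the same Turing degree as almost-sure termination.
- *Algorithmic Methods.* For finite supports, the obstacle disappears if several supermartingales may satisfy LBCAD jointly (Theorem 5).

The table summarizes the existence problems. Its first two rows assume the explicit input form of Section 2.2.

| Sampling, valuations | Linear map | Difference-bounded linear map | Linear joint map |
|---|---|---|---|
| finite support, integer | H10(ℚ)-hard | coNP-complete | coNP-complete |
| finite support, real | ∃ℝ-complete | ∃ℝ-complete | in P |
| two-sided geometric, integer | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete | not recursively enumerable |

*Recent Related Work.* The undecidability of H10(ℚ) is proved in the 2026 preprint [16]; see also [3]. Only Corollary 1 depends on it. Section 8 discusses further related work.

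## 2 Preliminaries

### 2.1 Basic Notations and Concepts

We write ℕ for the positive integers and $\mathbb N_0=\mathbb N\cup\{0\}$. A *coin* is uniform on $\{-1,1\}$. The *two-sided geometric* distribution gives mass $2^{-|k|-1}$ to each integer $k\ne0$. The class ∃ℝ consists of the problems reducible in polynomial time to the existential theory of the reals, and ∀ℝ consists of their complements. Polynomials are given as terms built from variables, $1$, $+$, $-$ and $\times$.

We use four known facts.

- **(F1)** (Dirichlet.) For all $\alpha,\theta\in\mathbb R$ and $\varepsilon>0$ there is $q\in\mathbb N$ such that $q\alpha$ and $q\theta$ are both within $\varepsilon$ of integers.
- **(F2)** From an index of a recursively enumerable set $S\subseteq\mathbb N_0$ one can compute an integer polynomial $p$ with $S=\{y_1: y\in\mathbb N_0^k,\ p(y)=0\}$. Hence solvability of polynomial equations over $\mathbb N_0$, or over ℤ, is undecidable [11]. Deciding whether $S$ is finite is $\Sigma^0_2$-complete [20].
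- **(F3)** Real solvability of a system of strict polynomial inequalities is ∃ℝ-complete [18].
- **(F4)** If a rational polyhedron contains integer points, they form a set $V+\mathbb N_0W$. Here $V$ is a finite set of its integer points, $W$ is a finite set of integer recession directions, and all these vectors have polynomial bit size [19, Section 17.1].

### 2.2 Probabilistic Loops and Supermartingale Maps

**Loops.** We consider programs **while** $\phi$ **do** $Q$ **od** with $Q$ loop-free. Each iteration draws a fresh vector $u$ of independent integer samples and replaces the valuation $v$ of the program variables $X$ by $F(v,u)$. Valuations lie in $\mathbb Z^{|X|}$ unless we say *over the reals*. We write $T$ for the number of iterations.

A loop is *affine* if $\phi$ is a conjunction of linear inequalities, its tests are Boolean combinations of linear inequalities, and its assignments are affine. All coefficients are integers.

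**Explicit Form.** For complexity statements with finite supports, the input lists:

- the outcomes $u$, with their positive rational probabilities $p_u$;
- a partition of the guard into *cells*, each a conjunction of strict or non-strict linear inequalities;
- the affine map $F(\cdot,u)$ for each cell and outcome.

**Definition 1 (Supermartingale Maps [8]).** For a real function $h$ on valuations, put $g(v,u)=h(F(v,u))-h(v)$. Then $h$ is a *supermartingale map* if there is $\delta>0$ such that, for all $v\models\phi$ and all $u$ in the support:

- (D2) $h(v)\ge\delta$ and $h(F(v,u))\ge\delta$;
- (D3.1) $\mathbb E\,g(v,\cdot)\le0$;
- (D3.2) $\mathbb E\,|g(v,\cdot)|\ge\delta$.

It is *difference-bounded* if there is also $\zeta$ such that, for the same $v$ and $u$:

- (D4) $|g(v,u)|\le\zeta$, and $h(F(v,u))\le\zeta$ whenever $F(v,u)\not\models\phi$.

It is *linear* if $h(v)=a\cdot v+c$ with real coefficients.

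We omit (D1), which only sets the value at the exit location to zero. Condition (D3.2) is LBCAD.

## 3 Encoding Constraints as Loops

All our lower bounds use one loop, whose linear maps correspond to the solutions of a constraint system. The unknowns are positive reals $a_1,\dots,a_n$, and $a_0=1$.

**Definition 2 (Gadgets).** A *gadget* consists of a set $Y$ of parameter vectors $y$, given by a test, and an expression
$$G=\sum_{i=0}^n a_i\,\Delta_i(y,u).$$
Each $\Delta_i$ is one of finitely many integer affine functions of $y$, selected by linear tests on $(y,u)$. A vector $a$ *satisfies* the gadget if
$$\sup_{y\in Y}\mathbb E\,G\le0\qquad\text{and}\qquad\inf_{y\in Y}\mathbb E\,|G|>0 .$$
It does so *boundedly* if $G$ is also bounded over $y\in Y$ and all outcomes $u$.

A coin times an affine function of $y$ is an admissible $\Delta_i$, since we can test the sign of the coin.

Given gadgets $(Y_j,\Delta^j)$ for $1\le j\le m$, choose an integer $C$ with $|\Delta^j_i|\le C(1+\|y\|_1)$ for all $i,j$. Let $r$ be the vector of sampling variables, and let $P$ be the following loop.

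```
while z_0 ≥ 0 and ... and z_n ≥ 0 and z_0 + ... + z_n ≥ n+1 do
    t := r;
    if x ≥ 1 and (all z_i ≥ 1 + C(1+‖y‖₁))
             and (s = j and y ∈ Y_j for some j) then
        z := z + Δ^j(y,t);  x := x − 1
    else
        z_i := z_i − 1   for the least i with z_i ≥ 1
    fi
od
```

The choices of $j$ and $i$ abbreviate chains of conditionals, and the norm test is a conjunction of linear inequalities. So $P$ is affine when the tests for the $Y_j$ are linear.

In Theorems 1 and 3 there are two coins and three parameters, and each $Y_j$ has a bounded number of linear constraints. The explicit form is then computable in polynomial time. One splits the guard by the position of $s$, the first failing inequality of the test, and the index $i$.

**Lemma 1.** *The following hold over the integers and over the reals.*

1. *Every run of $P$ is finite.*
2. *Every linear supermartingale map of $P$ is a positive multiple of some $a\cdot z+c$, where $a$ is positive, $a_0=1$, and $a$ satisfies all gadgets. If the map is difference-bounded, then $a$ satisfies them boundedly.*
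3. *If a positive $a$ satisfies all gadgets (boundedly), then $a\cdot z+1$ is a (difference-bounded) supermartingale map.*

*Proof.* 1. The counter $x$ allows the first branch only finitely often. The second branch lowers $\sum_i z_i$ by one.

2. The guard leaves $x,s,y,t$ unrestricted, so (D2) forces their coefficients to vanish. If $x=0$, $z_i=n+1$ and all other entries of $z$ are zero, then $g=-a_i$. So (D3.1) and (D3.2) give $a_i>0$, and we can rescale to $a_0=1$. For every $j$ and $y\in Y_j$, the first branch is taken when $s=j$, $x=1$ and $z$ is large. There $g$ is the expression $G$ of gadget $j$, so (D3.1), (D3.2) and (D4) give the gadget conditions.

3. We have $z\ge0$ before and after each iteration, so $h\ge1$ there. The change $g$ is either a gadget expression or some $-a_i$. There are finitely many of each, so a single $\delta$ works, and in the bounded case so does a single bound on $|g|$. Finally, a successor violating the guard has $\sum_i z_i<n+1$, so $h\le1+(n+1)\max_i a_i$ on exit. ∎

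Linear equations are easy to impose. For an integer affine form $\ell$, let $\mathrm{Lin}(\ell)$ have unrestricted $y$ and
$$G=y_1\,\ell(a)-1 .$$
This gadget is satisfied exactly when $\ell(a)=0$, and then boundedly.

## 4 Lower Bounds from Two Coins

In this section $r_1,r_2$ are coins, and $\alpha,\beta,\gamma,\eta,\tau,\pi$ denote entries of $a$. We first treat integer valuations and then real ones.

### 4.1 Integer Valuations

Let $\mathrm{Mul}(\alpha,\beta,\gamma)$ have $Y=\{y\in\mathbb Z^3:y_3\ge1\}$ and
$$G=r_1L_1+r_2L_2,\qquad L_1=y_1-\alpha y_2,\qquad L_2=\beta y_1-\gamma y_2-y_3 .$$

**Lemma 2 (Multiplication).** *$\mathrm{Mul}(\alpha,\beta,\gamma)$ is satisfied if and only if $\gamma=\alpha\beta$.*

*Proof.* We have $\mathbb EG=0$ and $\mathbb E|G|=\max(|L_1|,|L_2|)$. With $\theta=\alpha\beta-\gamma$,
$$L_2-\beta L_1=\theta y_2-y_3 .\tag{1}$$
If $\theta=0$, then $(1+\beta)\,\mathbb E|G|\ge y_3\ge1$ on $Y$.

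If $\theta\ne0$, fix $0<\varepsilon<|\theta|$ and take $q$ from (F1). Put $y_2=q\operatorname{sgn}\theta$, and let $y_1,y_3$ be integers within $\varepsilon$ of $\alpha y_2$ and $\theta y_2$. Since $\theta y_2\ge|\theta|>\varepsilon$, we have $y_3\ge1$. Moreover $|L_1|\le\varepsilon$, and (1) gives $|L_2|\le(1+\beta)\varepsilon$. Hence $\inf_Y\mathbb E|G|=0$. ∎

Let $\mathrm{Rat}(\alpha)$ use a fresh unknown $\eta$, unrestricted $y$, and
$$G=r_1(y_1-\alpha y_2-\eta).$$

**Lemma 3 (Rationality).** *Some $\eta>0$ satisfies $\mathrm{Rat}(\alpha)$ if and only if $\alpha\in\mathbb Q$. In that case $\eta$ can be taken rational.*

*Proof.* The mean is zero, and $\inf_y\mathbb E|G|$ is the distance from $\eta$ to $\mathbb Z+\alpha\mathbb Z$. This group is dense if $\alpha$ is irrational. If $\alpha$ has denominator $q$, take $\eta=1/(2q)$. ∎

**Example 1.** The gadgets $\mathrm{Mul}(\alpha,\alpha,\gamma)$ and $\mathrm{Lin}(\gamma-2)$ give an affine loop that has linear maps. In each of them, two coefficients have ratio $\sqrt2$. Every feasible rational linear program has a rational solution, so none describes these maps. After adding $\mathrm{Rat}(\alpha)$, the loop has no linear map.

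*Positive Circuits.* Our unknowns are positive, so we represent each subterm $e$ of a polynomial as $e^+-e^-$. A variable is represented by two positive *inputs*, and $1$ by $(1+1)-1$. Sums are taken componentwise, negation swaps the components, and
$$(ef)^+=e^+f^++e^-f^-,\qquad (ef)^-=e^+f^-+e^-f^+ .$$
This gives a circuit of linear size with only sum and product gates. All gates are positive on positive inputs.

**Theorem 1 (Two Coins).** *From an integer polynomial $p$ one can compute an affine loop with two coins, all of whose runs are finite, such that the following are equivalent:*

1. *$p$ has a rational zero;*
2. *the loop has a linear supermartingale map;*
3. *the loop has a linear supermartingale map with rational coefficients.*

*Proof.* Take one unknown for each input and gate of the positive circuit of $p$. Impose Lin at sum gates, Mul at product gates, Rat at inputs, and finally $\mathrm{Lin}(p^+-p^-)$. By Lemmas 2 and 3, any positive solution yields a rational zero of $p$. Conversely, every rational is a difference of positive rationals, so a rational zero yields a positive rational solution. Now apply Lemma 1. ∎

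**Corollary 1 (using [16]).** *Existence of a linear supermartingale map is undecidable for affine loops with two coins. No computable function of the loop bounds the bit size of its smallest rational linear map, when one exists.*

*Proof.* By [16], no algorithm decides whether an integer polynomial has a rational zero. This gives the first claim.

For a rational candidate, the quantities in (D2) and (D3.2) have a common denominator. So $\delta$ exists exactly when they are all positive, and validity of the candidate is a sentence of Presburger arithmetic. A computable size bound would therefore decide item 3 of Theorem 1. ∎

Either of two features from the examples of [8] removes the dependence on [16].

**Theorem 2 (One Extra Feature).** *Existence of a linear supermartingale map is undecidable for each of the following classes, even for loops all of whose runs are finite:*

1. *loops with two coins that are affine except for the test $y_2>y_1^2$;*
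2. *affine loops with two coins and one further sampling variable $\rho$, which has any fixed integer distribution whose support contains ℕ.*

*Proof.* We construct gadgets that can be satisfied exactly when $\alpha\in\mathbb N$. Using them in place of Rat in Theorem 1 gives a reduction from solvability over ℤ, which is undecidable by (F2). We use that $\mathbb E|r_1+w|\ge1$ for every real $w$.

1. Impose $\mathrm{Mul}(\alpha,\alpha,\gamma)$ with $\gamma$ fresh. Add the gadget with $Y=\{y_2>y_1^2\}$ and
$$G=r_1-\big(y_2-1+y_1-\alpha(2y_1+1)+\gamma\big).$$
Here $\mathbb E|G|\ge1$. For given $y_1$, the mean is largest at $y_2=y_1^2+1$, where it equals $-(y_1-\alpha)(y_1+1-\alpha)$. This is non-positive for all integers $y_1$ exactly when $\alpha$ is an integer.

2. Let $q(y)=\mathbb P(\rho>y)$, which decreases strictly to zero on $\mathbb N_0$. Impose $\mathrm{Mul}(\alpha,\tau,\pi)$ with $\tau,\pi$ fresh. For each $e\in\{-1,1\}$ add the gadget with $Y=\{y_1\ge0\}$ and
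$$G=r_1-(y_1+e)\tau+\pi+\mathbf 1_{\rho>y_1}\,(y_1+e-\alpha).$$
Conditioning on $\rho$ gives $\mathbb E|G|\ge1$. The conditions on the means read
$$(y_1+e-\alpha)\,(\tau-q(y_1))\ge0\qquad(y_1\in\mathbb N_0,\ e=\pm1).\tag{2}$$
If $\alpha\in\mathbb N$, then $\tau=q(\alpha)$ satisfies (2).

Conversely, assume (2), and let $b\in\mathbb N_0$ be least with $q(b)\le\tau$. Since $q(b+1)<\tau$, the choice $(y_1,e)=(b+1,-1)$ gives $\alpha\le b$. In particular $b\ge1$, so $q(b-1)>\tau$. The choice $(b-1,1)$ now gives $\alpha\ge b$. ∎

### 4.2 Real Valuations

A map that is valid over the reals is also valid over the integers, so passing to the reals is a sound relaxation. It restores decidability, but the problem remains hard even under (D4).

**Theorem 3 (Real Valuations).** *For affine loops in explicit form over the reals, existence of a linear supermartingale map is ∃ℝ-complete. So is existence of a difference-bounded one. Hardness holds with two coins, for loops all of whose runs are finite.*

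*Proof.* Membership is proved in Appendix A. For hardness, let $\sigma\in\{-1,1\}$ and modify Mul by taking
$$Y=\{y\in\mathbb R^3:y\ge0,\ y_1+y_2+y_3=1\},\qquad L_2=\beta y_1-\gamma y_2-\sigma y_3 .$$
Now $Y$ is compact and $G$ is bounded. So the gadget is satisfied exactly when $L_1$ and $L_2$ have no common zero in $Y$. Their common zeros in $\mathbb R^3$ are the multiples of $(\alpha,1,\sigma(\alpha\beta-\gamma))$. This line misses $Y$ exactly when $\sigma(\alpha\beta-\gamma)<0$. We can therefore impose either $\gamma<\alpha\beta$ or $\gamma>\alpha\beta$.

Given a system $p_1>0,\dots,p_l>0$, build two copies of its positive circuit with shared inputs. Use Lin at sum gates. At product gates, require $\gamma<\alpha\beta$ in the *lower* copy and $\gamma>\alpha\beta$ in the *upper* copy. Finally, using $\beta=a_0$, require the upper value of each $p_j^-$ to be less than the lower value of $p_j^+$.

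By monotonicity, the two copies bound the true gate values from below and above. So a solution of the gadgets solves the system.

Conversely, take a solution of the system. Set each product gate to $1-\varepsilon$ times the product of its arguments in the lower copy, and to $1+\varepsilon$ times that product in the upper copy. For small $\varepsilon>0$, continuity shows that all gadgets are satisfied, and they are satisfied boundedly. Lemma 1 and (F3) finish the proof. ∎

**Remark 1.** Neither problem reduces in polynomial time to linear programming unless P = ∃ℝ. Neither has a polynomial-time many-one reduction to semidefinite feasibility unless ∃ℝ = ∀ℝ. Indeed, semidefinite infeasibility reduces to semidefinite feasibility in polynomial time [17], which places the latter in ∃ℝ ∩ ∀ℝ.

## 5 Lower Bounds from Unbounded Sampling

The previous section exploited LBCAD. With enough unbounded samples, (D3.1) becomes a second source of hardness, which also affects difference-bounded maps over the integers. In this section all sampling variables are two-sided geometric.

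**Lemma 4 (Polynomial Drift).** *Let $f\in\mathbb Z[y_1,\dots,y_k]$ have degree at most $D$, and put $\kappa(y)=\prod_i2^{-D(y_i+4)}$. One can construct an integer $W_f(y,u)$, which takes finitely many values selected by linear tests, such that $\mathbb E\,W_f=\kappa(y)f(y)$ for all $y\in\mathbb N_0^k$.*

*Proof.* For samples $r,r'$, the event $\{r\ge1,\ r'\ge1,\ r+r'=y_i+2\}$ consists of $y_i+1$ outcomes, each of probability $2^{-y_i-4}$. Its part with $r=1$ has probability $2^{-y_i-4}$, and its part with $r\ge2$ has probability $y_i2^{-y_i-4}$.

Use $D$ independent pairs for each $i$. For a monomial $y^e$, let $E_e$ be the event that, for every $i$, the first $e_i$ pairs fall in the second part and the remaining pairs in the first. Then $\mathbb P(E_e)=\kappa(y)y^e$. For $f=\sum_ef_ey^e$, take $W_f=\sum_ef_e\mathbf 1_{E_e}$. ∎

**Theorem 4 (Geometric Sampling).** *Consider affine loops over the integers with two-sided geometric sampling variables.*

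1. *Existence of a linear supermartingale map is $\Sigma^0_2$-complete. So is existence of a difference-bounded one.*
2. *No recursively enumerable class of loops that terminate almost surely from every valuation contains all loops with a difference-bounded linear map.*

*Proof.* 1. Membership is proved in Appendix A. For hardness, take $S$ and $p$ as in (F2), and put $f=y_1(1-p^2)$. On $\mathbb N_0^k$ we have $f=y_1$ where $p=0$, and $f\le0$ elsewhere. So $f$ is bounded above exactly when $S$ is finite.

Apply Lemma 4 to $f$ and to the constant $1$ with the same $D$. With a fresh sample $r_0$, take the single gadget with $Y=\mathbb N_0^k$ and
$$G=\operatorname{sgn}(r_0)+W_f-\alpha W_1 .$$
Then $G$ is bounded, $\mathbb E|G|\ge1$, and $\mathbb EG=\kappa(y)(f(y)-\alpha)$. So some $\alpha>0$ satisfies the gadget exactly when $S$ is finite. Apply Lemma 1.

2. Given $p$, put $f=1-p^2$, set $W_f=0$ for $y\notin\mathbb N_0^k$, and consider
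$$\textbf{while }x\ge1\textbf{ do }x:=x+\operatorname{sgn}(r_0)+W_f\textbf{ od}.$$
As before, samples are copied into program variables before they are tested.

If $p$ has no zero in $\mathbb N_0^k$, then $f\le0$ there, and $x+c$ is a difference-bounded map for large $c$. If $y\in\mathbb N_0^k$ is a zero, then $x$ performs a random walk with bounded i.i.d. steps of positive mean. By the strong law of large numbers, it survives with positive probability from a large initial value. A class as in the statement would thus enumerate the polynomials without zeros, contradicting (F2). ∎

## 6 Algorithmic Methods and Extensions

Theorem 4(2) rules out any effective replacement that covers all linear maps under geometric sampling. For finite supports there is one.

**Definition 3 (Joint Maps).** A tuple $(h_1,\dots,h_d)$ is a *joint map* if, for some $\delta>0$, each $h_i$ satisfies (D2) and (D3.1), and $\sum_i\mathbb E|g_i(v,\cdot)|\ge\delta$ for all $v\models\phi$. It is *linear* if every $h_i$ is.

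**Proposition 1 (Soundness).** *If a loop has a joint map and $v_0\models\phi$, then for all $k\in\mathbb N$,*
$$\mathbb P(T>k)\le\frac{4\sqrt{2d}\,\sum_ih_i(v_0)}{\delta\sqrt k}.$$

*Key Proof Ideas.* Stop the process when $\sum_ih_i$ exceeds a level $M$. Until then, a concave quadratic in the $h_i$ decreases in expectation by $\delta^2/(8dM)$ per step. Appendix B gives the details.

**Theorem 5 (Synthesis).** *Consider affine loops in explicit form.*

1. *Over the reals, one can decide in polynomial time whether a linear joint map exists, and compute one if so.*
2. *Over the integers, existence of a linear joint map is coNP-complete.*
3. *Over the integers, existence of a difference-bounded linear supermartingale map is coNP-complete.*

*Key Proof Ideas.* The linear supermartingales that are bounded below form a polyhedral cone. If any tuple from this cone is a joint map, then so is every maximal linearly independent one, after adding constants. So LBCAD only has to be checked, for a single tuple. Appendix B gives the details.

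**Example 2.** Joint maps are strictly more general. The second loop of Example 1 has no linear map, but it has the joint map
$$(z_0+2z_\gamma+1,\quad z_\alpha+1,\quad z_\eta+1).$$
All three components satisfy (D2) and (D3.1). The first changes under Lin, the third under Rat, and some component changes in the else-branch. Under Mul, the second changes with positive probability unless $y_1=y_2=0$, and in that case the first changes by $\pm y_3\neq0$.

## 7 Applicability of Our Results

Our lower bounds concern complete synthesis. They leave the soundness theorems of [8] intact, and they do not exclude solvers that sometimes miss a map. They follow Definition 1 in quantifying over all valuations that satisfy the guard. Our loops use conditionals, so the results say nothing against the linear progress functions that [8] uses for incremental loops.

The hard loops of Theorems 1–3 terminate for an obvious reason. The difficulty lies in finding a single linear function that satisfies LBCAD, and Theorem 5 shows that a tool can avoid it by searching a larger class.

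## 8 Related Works

*Supermartingale-Based Approaches.* McIver et al. [12] relax LBCAD by letting the required progress depend on the value of the supermartingale. Moosbrugger et al. [15] automate rules of this kind for a class of polynomial loops. Majumdar and Sathiyanarayana [10] give complete rules that separate the supermartingale from the measure of progress. Joint maps make a similar separation within linear templates. The proof of Proposition 1 is a standard truncation argument, in the spirit of Burkholder's weak-type inequality for the square function [4]. The coNP bounds adapt the integer-hull method of Ben-Amram and Genaim [2].

*Hardness Results.* The closest result we know is Monniaux's theorem that existence of polyhedral invariants is undecidable when a quadratic guard is allowed [14]. The use of integer points on a parabola in Theorem 2(1) follows that work. There the number of faces is unbounded, whereas our certificate is one linear function and Theorem 1 has only linear tests. Encoding arithmetic by incidence conditions, as in Theorem 3, is the idea behind Mnëv's universality theorem [13]. Encoding a Diophantine equation in the drift of a walk is related to the reductions of Finkel, Haddad and Ye [7], whose models have state-dependent weights. Lemma 4 obtains such weights from one fixed distribution and linear tests.

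## 9 Conclusion

Through LBCAD, the coefficients of one linear function can be made to solve arbitrary polynomial equations over ℚ. As a result, complete synthesis of linear supermartingale maps is H10(ℚ)-hard for integer affine loops with two coins, and ∃ℝ-complete for their real relaxation. For finitely supported loops in explicit form, joint maps recover the complexity of linear ranking functions. We leave open whether existence of a linear map is decidable for integer affine loops with one coin.

## A Proofs of the Matching Upper Bounds

In both proofs we rescale the map so that $\delta=1$.

**Membership in Theorem 3.** An *exit cell* is the set of $v$ in a given cell for which $F(v,u)$ violates a given inequality of $\phi$, for a given $u$. There are polynomially many exit cells. Discard the empty cells and exit cells. By continuity we may replace the others by their closures, keeping their affine maps.

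Each of (D2), (D3.1) and (D4) now says that certain affine functions of $v$ are non-negative on a non-empty polyhedron. Their coefficients are affine in $(a,c,\zeta)$. Farkas' lemma turns these conditions into existential linear constraints.

For (D3.2) on a cell $\Pi$, linear programming duality gives
$$\min_{v\in\Pi}\sum_up_u|g(v,u)|=\max_{\lambda:\ |\lambda_u|\le1}\ \inf_{v\in\Pi}\sum_up_u\lambda_u\,g(v,u).$$
So (D3.2) holds on $\Pi$ exactly when, for some such $\lambda$, the affine function $\sum_up_u\lambda_ug(v,u)-1$ is non-negative on $\Pi$. Farkas' lemma turns this into existential constraints that are bilinear in $\lambda$ and $a$. The resulting sentence has polynomial size. ∎

**Membership in Theorem 4.** A map exists exactly when, for some $M\in\mathbb N$, the box $[-M,M]^{|X|+1}$ contains suitable coefficients $(a,c)$, with $\zeta=M$ if (D4) is required.

For fixed $M$, the conditions form an effectively listed sequence $\psi_i(a,c)\ge0$. The $\psi_i$ are continuous and uniformly computable, because $\|F(v,u)\|$ is at most a computable constant times $1+\|v\|+\|u\|$ and the samples have geometric tails.

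By compactness, the box contains no solution exactly when $\max_{(a,c)}\min_{i\le l}\psi_i(a,c)<0$ for some $l$. This is semi-decidable. Solvability in the box is therefore a $\Pi^0_1$ property, and quantifying over $M$ gives $\Sigma^0_2$. ∎

## B Proofs for Joint Maps

**Proof of Proposition 1.** The processes $X^i_n=h_i(v_{\min(n,T)})$ and their sum $S_n$ are non-negative supermartingales. Put $D_i=\max(X^i_n-X^i_{n+1},0)$.

On $\{n<T\}$, condition (D3.1) gives $\mathbb E(D_i\mid\mathcal F_n)\ge\frac12\mathbb E|g_i(v_n,\cdot)|$. The inequalities of Jensen and Cauchy–Schwarz then give
$$\sum_i\mathbb E(D_i^2\mid\mathcal F_n)\ge\frac{\delta^2}{4d}.$$

For $M>0$, let $\psi(x)=x-x^2/(2M)$ on $[0,M]$ and $\psi(x)=M/2$ for $x>M$. This function is concave, differentiable and non-decreasing. For $0\le x\le M$ and $x'\ge0$,
$$\psi(x')\le\psi(x)+\psi'(x)(x'-x)-\frac{\max(x-x',0)^2}{2M}.$$

Let $R$ be the first $n$ with $n=T$ or $S_n>M$. Before $R$, the non-negative quantity $\sum_i\psi(X^i_n)$ decreases in conditional expectation by at least $\delta^2/(8dM)$ per step. Its initial value is at most $S_0$, so $\mathbb ER\le8dMS_0/\delta^2$. Markov's inequality and the maximal inequality for non-negative supermartingales yield
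$$\mathbb P(T>k)\le\mathbb P(R>k)+\mathbb P\Big(\sup_nS_n>M\Big)\le\frac{8dMS_0}{\delta^2k}+\frac{S_0}{M}.$$
Take $M=\delta\sqrt{k/(8d)}$. ∎

**Proof of Theorem 5.** Write $\Delta(v,u)=F(v,u)-v$. Let $K$ be the convex cone of vectors $a$ such that $a\cdot v$ satisfies (D3.1) and is bounded below on the guard and its successors. These are the linear parts of the functions satisfying (D2) and (D3.1).

Let $a^1,\dots,a^d\in K$ be any basis of the span of $K$. For each $a\in K$, the value $|a\cdot\Delta|$ is at most a constant times $\sum_i|a^i\cdot\Delta|$. Hence a linear joint map exists exactly when
$$\inf_{v\models\phi}\ \sum_i\sum_up_u\,|a^i\cdot\Delta(v,u)|>0 .\tag{3}$$
In that case the functions $a^i\cdot v$, with large enough constants added, form one.

*Item 1.* Replace the non-empty cells by their closures. Farkas' lemma presents $K$ as the projection of a rational polyhedral cone with a description of polynomial size. Let $\widehat K$ be the intersection of that cone with the cube in which all coordinates lie in $[-1,1]$.

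Given $a^1,\dots,a^j$, compute a basis of their orthogonal complement. For each vector $b$ of this basis, maximize $b\cdot a$ and $-b\cdot a$ over $\widehat K$. If some optimum is positive, an optimal vertex supplies $a^{j+1}$. Otherwise the basis of the span of $K$ is complete. All vectors found come from vertices of one polytope, so they have polynomial size.

Condition (3) is then one linear program per cell. The constants needed for (D2) are also found by linear programming.

*Item 2.* Over the integers, strict inequalities can be made non-strict. For each cell containing an integer point, apply (F4), enlarging $V$ and $W$ to all integer points and integer recession directions within the size bound. An affine function is bounded below on $V+\mathbb N_0W$ exactly when its linear part is non-negative on $W$. It is non-negative there exactly when, in addition, it is non-negative on $V$.

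Thus $K=\{a: b\cdot a\ge0\text{ for all }b\in B\}$ for a finite set $B$ of rational vectors of polynomial size. Each $b\in B$ has a short, checkable witness: the cell, outcome, point of $V$ and possibly vector of $W$ from which it arises. By Farkas' lemma,
$$K^\perp=\operatorname{cone}(B)\cap-\operatorname{cone}(B).$$
This is the lineality space of $\operatorname{cone}(B)$, so it is spanned by at most $|X|$ elements of $B$.

Call $v\models\phi$ *stuck* if $\Delta(v,u)\in K^\perp$ for every $u$. Since $K$ is rational, we may take the $a^i$ integral. The sum in (3) is then either zero or at least $\min_up_u$. So (3) fails exactly when a stuck valuation exists.

The stuck valuations in a cell are the integer solutions of a linear system of polynomial size. If there is one, (F4) gives one of polynomial size. By Carathéodory's theorem, we can certify that it is stuck by writing each $\pm\Delta(v,u)$ as a non-negative combination of at most $|X|$ elements of $B$. This proves membership in coNP.

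For hardness, **while** $\phi$ **do skip od** has a map of any of our kinds exactly when $\phi$ has no integer solution.

*Item 3.* Shrink $K$ to a cone $K'$ by adding two requirements: each $\pm a\cdot\Delta(\cdot,u)$ is bounded below on every cell, and $-a\cdot F(\cdot,u)$ is bounded below on every exit cell for $u$. Together they express (D4), and they add vectors of the same kind to $B$. So the existence of a valuation stuck for $K'$ is again in NP, and such a valuation excludes a difference-bounded linear map.

Suppose that no valuation is stuck for $K'$. For $a\in K'$, the value $a\cdot\Delta(v,u)$ does not change when a vector of $W$ is added to $v$. So (D3.2) only has to hold at the finitely many points of the sets $V$. At each such point, the vectors $a$ with $a\cdot\Delta(v,u)=0$ for all $u$ form a proper subspace of the span of $K'$. Finitely many proper subspaces cannot cover $K'$, which has interior in its span. Any $a\in K'$ outside them, with a large constant added, gives a difference-bounded linear map. This proves membership in coNP, and hardness was shown above. ∎
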